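# Learning Through an Unknown Alpha-Fair Network: The Minimax Regret Is √(αT) up to Logarithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Ye and Lui showed that weighted alpha-fair allocations with exponential merit weights have sub-linear regret on a single resource, and asked whether alpha-fairness is unique in this respect. We study fair learning on a network. The capacity region is convex, arbitrary and unknown. In each slot the flows choose weights, the network returns the weighted fair allocation, and an adversarial convex loss is revealed. We first show that merit weights learn on a packing polytope if and only if it is a polymatroid. We then give a weight rule that learns on every region. Each flow observes only its own rate and marginal loss, every allocation is feasible, and the regret is $O(\sqrt{\alpha T})$ for $\alpha\ge1$. Apart from the scale of the losses, the network enters the bound through a single logarithm. The rule also works for $0<\alpha<1$ and for many criteria outside the alpha-fair family, so alpha-fairness is not unique. Finally, every policy, even a centralized and randomized one, has regret $\Omega(\min\{T,\sqrt{\alpha T/\ln T}\})$ on some region. This determines the fairness-regret tradeoff for all $\alpha\ge1$ up to logarithmic factors.**

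***Index Terms*—Online learning, weighted alpha-fairness, network utility maximization, polymatroid, minimax regret.**

## I. Introduction

This paper determines how well a fair network can learn when the only available control is one weight per flow.

### A. Fairness as a Learning Rule

Wang, Ye and Lui [1] observed that Multiplicative Weight Update (MWU) plays a weighted alpha-fair allocation whose fairness level is the inverse step size. They used this to build an online allocation framework for one divisible resource. Other fairness concepts that they tried did not give sub-linear regret, and they left the following question open.

*Question 1: Is weighted alpha-fairness the only fairness criterion that can learn?*

### B. From One Resource to a Network

On one resource, the weights dictate the allocation through a closed formula. However, weighted fairness was introduced for networks [2], [3], [4]. There the allocation also depends on routes, capacities and interference, which a flow does not know. Kelly's decomposition [2] says that suitable weights make such a network optimize a *fixed* concave objective. It gives no guarantee when the objective changes unpredictably.

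*Question 2: Can flows that see only their own rates and losses steer an unknown fair network to sub-linear regret?*

### C. The Cost of Fairness

On one resource, the fairness level can grow like $\sqrt T$ while the regret remains $O(\sqrt T)$ [1]. It is not clear that this survives on a network.

*Question 3: What is the optimal regret at fairness level $\alpha$?*

### D. Main Results & Key Contributions

Let $A$ bound the total rate and $G$ the marginal losses. Let $\Lambda=\ln(A/c)$, where $c$ is the smallest rate in a given feasible starting allocation. For one equally shared resource with $N$ flows, $\Lambda=\ln N$.

- *Scope of Merit-Based Weights (Theorem 1):* The rule of [1] has sub-linear regret on a packing polytope exactly when the polytope is a polymatroid. It already fails on a line of two links.
- *Learning on Every Network (Theorem 2):* A local rule has regret at most $400AG\sqrt{\max\{\alpha,1/\alpha\}(\Lambda+3)T}$ on every convex region. It needs only that the curvature of the fairness utilities lies between $1$ and $\alpha$. This answers Questions 1 and 2.
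- *Matching Lower Bound (Theorem 3):* For $\alpha\ge1$, regret $\Omega(AG\min\{T,\sqrt{\alpha T/\ln T}\})$ is unavoidable on regions with $\Lambda=O(\ln T)$. This answers Question 3. For example, at $\alpha=\sqrt T$ the optimal regret exponent is $3/4$, against $1/2$ on one resource.

Section II reviews related work. Section III gives the model and studies merit-based weights. Sections IV and V present the upper and lower bounds. Section VI gives examples, and Section VII concludes. Proofs are in the appendices.

## II. Literature Review

### A. Fairness in Networks

Kelly [2] and Kelly, Maulloo and Tan [3] introduced the view of weights as payments. Mo and Walrand [4] introduced weighted alpha-fairness. For fixed utilities, Akhil and Sundaresan [5] prove convergence of a user-network iteration that remains feasible. NUMFabric [6] steers a weighted max-min fair fabric with help from the switches. Ben Mazziane et al. [7] study no-regret bidding for a single resource and prove convergence to a Nash equilibrium. These works do not bound system-wide regret under adversarial losses.

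On polymatroids, the coincidence of the optima of different separable objectives goes back to Fujishige [8]. Gupta, Goemans and Jaillet [9] use related structure for mirror descent. The sufficiency half of Theorem 1 is an application of this known structure.

### B. Online Resource Allocation

Primal-dual methods such as [10] use the constraint functions and satisfy the constraints only in the long run. Projection-free methods access the feasible set through an oracle. One linear optimization per slot gives regret $O(T^{3/4})$ [11], and Aggarwal [12] gives sharp tradeoffs for that oracle. Mhammedi [13] obtains $\sqrt T$ rates from a membership oracle, with dependence on the shape of the set. These algorithms are centralized, and they may play points other than the oracle's answers.

### C. This Paper

Here the oracle is the fair network, and its answer is the allocation played. To our knowledge, no adversarial regret bound was known in this model for general regions.

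Several ingredients are borrowed. Our potential is a Lagrangian dual, like the continuous-time Lyapunov functions in [3], [14]. Subtracting a price from the gradient resembles the surrogate losses of [13]. The lower bound combines the staggered constraints of Nemirovski and Yudin [15], in a randomized form as in [16], with the blocking argument for delayed feedback [17].

## III. Understanding Merit-Based Weights on a Network

### A. Problem Setting

*1) Capacity Region:* There are $N$ flows and a compact convex set $\mathcal X\subset\mathbb R_+^N$ on which $\sum_nx_n\le A$. A starting point $\boldsymbol x_0\in\mathcal X$ has all entries at least $c>0$. We put $\Lambda=\ln(A/c)$. Flow $n$ knows $x_{0,n}$, but $\mathcal X$ is unknown.

*2) Fair Allocation:* In slot $t$, flow $n$ has a fairness utility $U_{t,n}$ that it knows. This function is twice continuously differentiable on $(0,\infty)$, has a positive derivative, and is extended to $0$ by its limit.

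*Definition 1:* The criterion has *level* $\alpha\in(0,\infty)$ if the curvature $-xU_{t,n}''(x)/U_{t,n}'(x)$ lies in $[\min\{1,\alpha\},\max\{1,\alpha\}]$ for all $t$, $n$ and $x$.

Alpha-fairness is the special case $U'_{t,n}(x)=x^{-\alpha}$. Given positive weights $\boldsymbol w_t$, the network returns

$$\boldsymbol x_t=\arg\max_{\boldsymbol x\in\mathcal X}\sum_n w_{t,n}U_{t,n}(x_n).\tag{1}$$

The utilities are strictly concave with infinite slope at zero, so $\boldsymbol x_t$ is unique and positive. Each flow can compute its *price* $p_{t,n}=w_{t,n}U_{t,n}'(x_{t,n})$ from its own rate. The optimality condition of (1) is

$$\boldsymbol p_t\cdot\boldsymbol u\le\boldsymbol p_t\cdot\boldsymbol x_t,\qquad\forall\boldsymbol u\in\mathcal X.\tag{2}$$

*3) Allocation Performance:* A loss $f_t$ is then revealed, possibly chosen by an adaptive adversary.

*Assumption 1:* Each $f_t$ is convex and differentiable, with $-G\le\partial f_t/\partial x_n\le0$.

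Thus more rate never hurts. On the simplex $\sum_nx_n=A$ of [1], derivatives in $[-G,G]$ reduce to this case with bound $2G$, by subtracting the constant $G\sum_nx_n$.

Write $g_{t,n}=-G^{-1}\partial f_t(\boldsymbol x_t)/\partial x_n\in[0,1]$. By convexity,

$$Reg_T\triangleq\sum_{t=1}^Tf_t(\boldsymbol x_t)-\min_{\boldsymbol u\in\mathcal X}\sum_{t=1}^Tf_t(\boldsymbol u)\le G\max_{\boldsymbol u\in\mathcal X}\sum_{t=1}^T\boldsymbol g_t\cdot(\boldsymbol u-\boldsymbol x_t).\tag{3}$$

### B. Relation Between Merit-Based Weights and Polymatroids

The rule of [1] plays the $(\boldsymbol w_t,\alpha_t)$-fair allocation with

$$w_{t,n}=\exp\Big(G\sum_{\tau<t}g_{\tau,n}\Big),\qquad\alpha_t=Ct^\beta,\tag{4}$$

where $C>0$ and $0<\beta<1$. A *packing polytope* is a bounded set $\{\boldsymbol x\ge0:\mathbf R\boldsymbol x\le\mathbf 1\}$ with $\mathbf R\ge0$. A *polymatroid* is a set $\{\boldsymbol x\ge0:\sum_{n\in S}x_n\le r(S)\ \forall S\}$, where $r$ is monotone and submodular with $r(\emptyset)=0$.

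**Theorem 1:** Let $\mathcal X$ be a packing polytope. If it is a polymatroid, rule (4) has regret $O(T^\beta+T^{1-\beta})$ under Assumption 1. Otherwise, rule (4) has regret $\Omega(T)$ for some time-invariant linear loss satisfying Assumption 1.

The proof is in Appendix A. Under a fixed loss, merit weights turn into strict priorities. Strict priorities are optimal for all such losses only on polymatroids.

## IV. Online Allocation on an Unknown Network

### A. Price-Corrected Online Allocation Framework

Consider a criterion of level $\alpha$. Let $\kappa=\max\{\alpha,1/\alpha\}$. All flows use the parameters

$$\epsilon=\min\Big\{\frac18,\sqrt{\frac{600\kappa(\Lambda+3)}T}\Big\},\qquad\eta=\frac{\epsilon}{4800\kappa},\qquad\gamma=\frac1{100\max\{\alpha,1\}}.\tag{5}$$

We describe one flow and omit its index. It stores a score $z_t$ and a price estimate $q_t>0$.

*1) Budget:* Let $m(q)=\min\{q,1\}+\epsilon$ and $B(q)=\int_1^q m(v)\,dv/v$. The flow computes

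$$y_t=\exp\big(z_t-B(q_t)\big),\qquad b_t=m(q_t)\,y_t.\tag{6}$$

We view $y_t$ as a desired rate and $b_t$ as a budget. The extra budget $\epsilon y_t$ protects flows with very low prices, whose rates are easily disturbed by others.

*2) Weight:* The flow submits

$$w_t=\frac{b_t}{x_{t-1}U_t'(x_{t-1})}\quad\text{if }\alpha\ge1,\qquad\quad w_t=\frac{q_t}{U_t'(b_t/q_t)}\quad\text{if }\alpha<1.\tag{7}$$

For alpha-fairness with $\alpha\ge1$, this is $w_t=b_tx_{t-1}^{\alpha-1}$.

*3) Price-Corrected Merit:* At the end of the slot, the flow sets

$$z_{t+1}=z_t+\eta\big(g_t-\min\{q_t,3\}\big),\qquad q_{t+1}=(1-\gamma)q_t+\gamma\min\{p_t,3q_t\}.\tag{8}$$

**Algorithm 1** Price-Corrected Weights (run by each flow)

1. **Initialize** $z_1=\ln x_0$ and $q_1=1$.
2. **For** $t=1$ to $T$:
   - **Submit** the weight $w_t$ given by (6) and (7).
   - **Observe** $x_t$ and $g_t$, and compute $p_t=w_tU_t'(x_t)$.
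   - **Update** $z_{t+1}$ and $q_{t+1}$ by (8).

### B. Performance Analysis

For one flow in one slot, omit both indices and define

$$\xi=\frac{qx}b,\qquad\sigma=\frac{px}b,\qquad\delta=\min\Big\{\frac pq,3\Big\}-1,\qquad d=(1-\xi)^+.$$

Here $\sigma$ is the ratio of payment to budget, $\delta$ is the clipped relative price error, and $d$ is the relative shortfall from the rate $b/q$. Also define

$$Q=\delta+\xi-\sigma,\qquad J=(\sigma-1)\ln\sigma,$$

$$R=-\gamma Q+4\gamma^2\delta^2+\eta(\sigma-1-2\epsilon)+\frac{2\eta}{\epsilon}d^2.\tag{9}$$

The symbol $\sum_{t,n}$ ranges over all slots $t\le T$ and all flows. The analysis has three steps, and the lemmas are proved in Appendices B–D.

*Step 1:* A potential argument reduces the regret to the residuals $R$.

**Lemma 1:** Algorithm 1 satisfies

$$\frac\eta GReg_T\le A(\Lambda+2.1)+8\eta\epsilon AT+\sum_{t,n}bR.$$

*Step 2:* A residual can be positive only if $\alpha\ge1$ and the payment misses the budget. A single flow may miss by a large factor, but the total miss is controlled by the speed at which the budgets change.

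**Lemma 2:** If $\alpha<1$, then $R\le0$. If $\alpha\ge1$, then $R\le3\gamma J-\gamma\delta^2/8-\eta\epsilon$.

**Lemma 3:** If $\alpha\ge1$, then

$$\sum_{t,n}bJ\le4\alpha A+150\alpha^2\sum_{t,n}b\,(\eta^2+\gamma^2\delta^2).$$

*Step 3:* Combining the lemmas gives the main upper bound.

**Theorem 2:** For every region in Section III-A, every criterion of level $\alpha\in(0,\infty)$, and all losses satisfying Assumption 1, Algorithm 1 achieves

$$Reg_T\le400\,AG\sqrt{\max\{\alpha,1/\alpha\}\,(\Lambda+3)\,T}.\tag{10}$$

*Proof:* If the square root in (5) exceeds $1/8$, then (10) follows from the bound $Reg_T\le AGT$ given by (3). Assume otherwise.

For $\alpha\ge1$, Lemma 3 and $\gamma=1/(100\alpha)$ give

$$3\gamma\sum_{t,n}bJ\le0.12A+\sum_{t,n}b\,(4.5\alpha\eta^2+0.045\gamma\delta^2).$$

Since $4.5\alpha\eta\le\epsilon$, Lemma 2 yields $\sum_{t,n}bR\le0.12A$. For $\alpha<1$ this is immediate from Lemma 2. Lemma 1 now gives

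$$Reg_T\le AG\Big(\frac{\Lambda+3}\eta+8\epsilon T\Big)=16\epsilon AGT.$$

Finally, $16\sqrt{600}<400$. ∎

*Remark 1:* For fixed $\alpha$, the bound has the order $AG\sqrt{T\ln N}$ of MWU whenever $A/c$ is polynomial in $N$. It does not otherwise depend on the number of links, the route lengths, or the constraint coefficients. An unknown horizon is handled by restarting the algorithm on epochs of doubling length.

*Remark 2:* The utilities need not be power functions. They may also differ across flows and slots. Hence weighted alpha-fairness is not the only criterion that admits sub-linear regret, even on one resource.

## V. The Cost of Fairness on an Unknown Network

A *policy* is now any centralized and possibly randomized rule for choosing weights. It knows $N,A,G,T,\alpha$ and $\boldsymbol x_0$, and it sees all past allocations and loss functions. It can therefore compute all past prices. It does not know $\mathcal X$.

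**Theorem 3:** There is an absolute constant $c_0>0$ with the following property. For all $T\ge2$ and $\alpha\ge1$, there is $N\le T^9$ such that every policy for the weighted alpha-fair network has

$$\mathbb E[Reg_T]\ge c_0\,AG\min\Big\{T,\sqrt{\frac{\alpha T}{\ln T}}\Big\}\tag{11}$$

on some packing polytope with $\boldsymbol x_0=\mathbf 1$ and $A=N$. The losses are linear, satisfy Assumption 1, and are fixed in advance.

The proof is in Appendix E. The losses change in blocks of about $\alpha/\ln T$ slots. To profit from a block, a policy must switch off many small hidden groups of flows. When $\alpha$ is large, even a very high price barely lowers the rate of such a group. The constraints can then be staggered so that the network reveals only one group per slot, and the block ends before the policy can profit.

*Remark 3:* These instances have $\Lambda\le9\ln T$, so (10) and (11) differ by a factor $O(\ln T)$ once (10) is capped at $AGT$. Over regions with $\Lambda\le9\ln T$, the minimax regret for every $\alpha\ge1$ is therefore

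$$\widetilde\Theta\big(AG\min\{T,\sqrt{\alpha T}\}\big).$$

At level $\alpha=T^\beta$ with $0\le\beta\le1$, the optimal exponent is $(1+\beta)/2$. Coordination and randomization improve the worst case of Algorithm 1 by at most a logarithmic factor.

## VI. Case Study

### A. Size-Based Scheduling on Two Links

Let $\mathcal X=\{\boldsymbol x\ge0:x_1+x_2\le1,\ x_1+x_3\le1\}$. Take the scheduling loss of [1] with flow sizes $2,3,4$, namely $f_t(\boldsymbol x)=-x_1/2-x_2/3-x_3/4$.

By Appendix A, rule (4) converges to $(1,0,0)$, whereas the optimum is $(0,1,1)$. Its regret is $T/12+o(T)$. Algorithm 1, started from $(\frac12,\frac12,\frac12)$, has regret $O(\sqrt T)$ at every fixed fairness level. This remains true if the sizes vary adversarially, as long as they are at least one.

### B. A Criterion Outside the Alpha-Fair Family

Let $U(x)=\ln\frac{x}{1+x}$. Up to scaling, this utility arises in a model of TCP Reno [18]. Its curvature is $1+\frac x{1+x}\in[1,2]$. Theorem 2 applies with $\alpha=2$, and the weight rule is $w_t=b_t(1+x_{t-1})$.

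## VII. Conclusion and Future Work

The success of merit-based weights comes from the polymatroid structure of a single resource. After a price correction, weighted fairness learns on every convex region and under a broad class of criteria. For $\alpha\ge1$, the worst-case cost of fairness is a factor $\sqrt\alpha$, up to logarithms.

We do not claim that the dependence on $\alpha$ is optimal for $\alpha<1$. The lower bound uses polynomially many flows and general nonnegative coefficients, so smaller regret may be possible for fixed $N$ or for zero-one routing matrices. Our model also assumes that the network reaches its fair allocation within each slot. Allowing for transport dynamics is a natural next step.

## Appendix A: Proof of Theorem 1

We use two facts of Edmonds [19] about a polymatroid with rank function $r$. Write $x(S)=\sum_{n\in S}x_n$, call $S$ *tight* if $x(S)=r(S)$, and call $\boldsymbol x$ a *base* if the set of all flows is tight.

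- A base maximizes $\boldsymbol p\cdot\boldsymbol x$ among bases if and only if all upper level sets of $\boldsymbol p$ are tight. For positive $\boldsymbol p$, all maximizers over the polymatroid are bases.
- For each ordering of the flows, take the vector whose prefix sets are all tight. The polymatroid is the down-closure in $\mathbb R_+^N$ of the convex hull of these vectors.

*Polymatroids.* By (2), $\boldsymbol x_t$ is a base and the upper level sets of $\boldsymbol p_t$ are tight. The vector $\ln\boldsymbol p_t=\ln\boldsymbol w_t-\alpha_t\ln\boldsymbol x_t$ has the same upper level sets. Hence $\boldsymbol x_t$ satisfies the optimality condition for maximizing

$$\boldsymbol x\cdot\ln\boldsymbol w_t-\alpha_t\sum_nx_n\ln x_n$$

over the bases. This is follow-the-regularized-leader. On the bases, the regularizer $\sum_nx_n\ln x_n$ is $(1/A)$-strongly convex in $\ell_1$ and has range at most $A\ln N$. The standard bound [20] gives regret $O(A\alpha_T\ln N+AG^2\sum_t1/\alpha_t)$ against every base. Since the losses are nonincreasing, some optimal comparator is a base.

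*Other packing polytopes.* Fix an ordering of the flows, and take the loss $-G\boldsymbol g\cdot\boldsymbol x$ with $1\ge g_1>\dots>g_N>0$. The *greedy vector* maximizes $x_1$, then $x_2$, and so on. We show that $\boldsymbol x_t$ converges to it.

The KKT conditions give $\boldsymbol p_t=\mathbf R^\top\boldsymbol\lambda_t$ with $\boldsymbol\lambda_t\ge0$. For a flow $n$, choose the row $l$ that contributes most to $p_{t,n}$. This row is tight. Every flow $j$ with $\mathbf R_{lj}>0$ has $p_{t,j}\ge p_{t,n}/C'$, where $C'$ depends only on $\mathbf R$. If also $j>n$, then

$$\frac{x_{t,j}}{x_{t,n}}\le\exp\Big(\frac{\ln C'-(t-1)G(g_n-g_j)}{\alpha_t}\Big)\to0.$$

There are finitely many rows. So at any limit point, each flow $n$ appears in a tight row in which all later flows have rate zero. By induction on $n$, the limit point is the greedy vector. The regret is therefore $\Omega(T)$ unless the greedy vector is optimal for $\boldsymbol g$.

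Suppose it is optimal for all orderings and all such $\boldsymbol g$. Put $r(S)=\max_{\mathcal X}x(S)$. Letting $\boldsymbol g$ tend to the indicator of a prefix $S$ shows that the greedy vector $\boldsymbol v$ has $v(S)=r(S)$. Given $S$ and $S'$, choose an ordering in which $S\cap S'$ and $S\cup S'$ are prefixes. Then

$$r(S\cap S')+r(S\cup S')=v(S)+v(S')\le r(S)+r(S').$$

So $r$ defines a polymatroid containing $\mathcal X$. By the second fact, this polymatroid is also contained in $\mathcal X$. Thus $\mathcal X$ is a polymatroid. ∎

## Appendix B: Proof of Lemma 1

*1) The Potential:* Define $H_1=A$ and $H_{t+1}=(1-\gamma)H_t+\gamma\,\boldsymbol p_t\cdot\boldsymbol x_t$. By (2), (8) and induction,

$$\boldsymbol q_t\cdot\boldsymbol u\le H_t,\qquad\forall\boldsymbol u\in\mathcal X.\tag{12}$$

Summing the recursion gives $\sum_tH_t\le A/\gamma+\sum_t\boldsymbol p_t\cdot\boldsymbol x_t$. Taking $\boldsymbol u=\boldsymbol x_t$ in (12) gives $H_{t+1}-H_t\le\gamma(\boldsymbol p_t-\boldsymbol q_t)\cdot\boldsymbol x_t$.

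Let $\Phi_t=H_t+\sum_ny_{t,n}$, so that $\Phi_1\le2A$. We have $B(q)\le0$ for $q\le1$, and $B(q)=(1+\epsilon)\ln q\le q$ for $q>1$. Together with $u\ln y\le y+u\ln u$, this gives $uz\le y+u\ln u+uq$ for $u\ge0$. Hence, for $\boldsymbol u\in\mathcal X$,

$$\eta\sum_t(\boldsymbol g_t-\boldsymbol q_t)\cdot\boldsymbol u\le(\boldsymbol z_{T+1}-\boldsymbol z_1)\cdot\boldsymbol u\le\Phi_{T+1}+\sum_nu_n\ln\frac{u_n}{x_{0,n}}\le\Phi_{T+1}+A\Lambda.$$

Use a prime for values in the next slot. Combining these bounds with (3), (12) and $\eta/\gamma\le0.1$ gives

$$\frac\eta GReg_T\le A(\Lambda+2.1)+\sum_{t,n}E,\qquad E\triangleq y'-y+\gamma(p-q)x+\eta(p-g)x.$$

It remains to prove $E\le8\eta\epsilon x+bR$.

*2) The Change in $y$:* Write $m=m(q)\le9/8$, $\hat q=\min\{q,3\}$ and $\theta=\gamma\delta$. Then $q'=q(1+\theta)$ and $|\theta|\le0.02$. Since $m(\cdot)$ is nondecreasing, $B(q')-B(q)\ge m\ln(1+\theta)$ for either sign of $\theta$. Thus $y'\le ye^h$, where

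$$h=\eta(g-\hat q)-m\ln(1+\theta).$$

In this range, $e^h\le1+h+h^2$, $\ln(1+\theta)\ge\theta-\theta^2$, and $h^2\le18\eta^2+3m\theta^2$. Therefore

$$y'-y\le\eta y(g-\hat q)-\gamma b\delta+4\gamma^2b\delta^2+18\eta^2y.$$

Let $\hat y=y/\max\{q,1\}$. Using $px=b\sigma$ and $qx=b\xi$, we obtain

$$E\le b\big[-\gamma Q+4\gamma^2\delta^2+\eta(\sigma-1)\big]+\eta F+\eta(\hat y-x)^++18\eta^2y,\tag{13}$$

where $F=y(g-\hat q)+b-g\hat y$.

*3) The Shortfall:* We have $\hat y=(1-\epsilon/m)\,b/q$. If $x<\hat y$, then $d>\epsilon/m$ and $x=(1-d)b/q\ge(1-d)\hat y$. In that case $\hat y-x\le yd=bd/m$. So in all cases

$$(\hat y-x)^+\le bd^2/\epsilon.\tag{14}$$

*4) The Term $F$:* If $q\le1$, then $F=\epsilon y$. If $q>1$, then $F\le y(\epsilon+2-1/q-\hat q)$. This is at most $\epsilon y$, and for $q>2$ it is at most $(\epsilon-\frac12)y\le-3\epsilon y$.

For $q\le2$, (14) gives $4\epsilon y\le8\epsilon\hat y\le8\epsilon x+8bd^2$. Since $8\le1/\epsilon$, for every $q$ we have

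$$F\le-3\epsilon y+8\epsilon x+bd^2/\epsilon.\tag{15}$$

Substitute (14) and (15) into (13). Since $y\ge8b/9$, we have $(3\epsilon-18\eta)y\ge2\epsilon b$. This gives $E\le8\eta\epsilon x+bR$. ∎

## Appendix C: Proof of Lemma 2

Let $v=p/q$, so that $\sigma=v\xi$. For $v\le3$ we have $Q=(v-1)(1-\xi)$.

*1) The Case $\alpha\ge1$:* Put $h=(\sqrt\sigma-1)^2$ and $D=\delta^2+d^2$. The inequality $|\ln a|\ge2|a-1|/(a+1)$ at $a=\sqrt\sigma$ gives $h\le J/4$.

Suppose $v\le3$, and put $k=(\sqrt v-\sqrt\xi)^2$. Then $Q=k-h$, and

$$\delta=\sqrt v(\sqrt v-\sqrt\xi)+(\sqrt\sigma-1),\qquad1-\xi=\sqrt\xi(\sqrt v-\sqrt\xi)-(\sqrt\sigma-1).$$

By Cauchy–Schwarz, $\delta^2\le4(k+h)$ and $d^2\le2(k+h)$. Hence $Q\ge D/6-2h$.

Suppose $v>3$. Then $D\le5$ and $Q\ge2-\sigma$. Since $\sigma\le7/6+7h$, we get $Q\ge D/6-7h$.

In both cases $Q\ge D/6-2J$. Moreover,

$$\sigma-1=2(\sqrt\sigma-1)+h\le\epsilon+(1+1/\epsilon)h\le\epsilon+J/(2\epsilon).$$

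Insert these bounds in (9), and use $\eta/\epsilon=\gamma/48$ and $4\gamma\le1/24$. The result is $R\le3\gamma J-\gamma D/8-\eta\epsilon$.

*2) The Case $\alpha<1$:* By (7) and Definition 1, $v=U'(x)/U'(b/q)=\xi^{-a}$ for some $a\in[\alpha,1]$. We claim that

$$\delta^2\le4Q,\qquad d^2\le\kappa Q,\qquad\sigma-1\le\epsilon+2\kappa Q/\epsilon.\tag{16}$$

- Let $\xi\ge1$. Then $d=0$, $\sigma\le\xi$, and $\alpha(1-1/\xi)\le1-v\le\xi-1$. So $\delta^2\le Q$ and $\kappa Q\ge(\xi-1)^2/\xi$. The last quantity is at least $\epsilon(\xi-1)/2$ whenever $\xi-1>\epsilon$.
- Let $\xi<1$ and $v\le3$. Then $\sigma\le1$ and $Q=\delta d$. Also $d\ge1-1/v\ge\delta/3$ and $\delta\ge\ln v\ge\alpha d$.
- Let $\xi<1$ and $v>3$. Then $\sigma\le1$, $\delta=2$ and $Q\ge1$.

This proves (16). Therefore $R\le Q(-\gamma+16\gamma^2+4\kappa\eta/\epsilon)$. This is nonpositive because $Q\ge0$, $\gamma=1/100$ and $4\kappa\eta/\epsilon=1/1200$. ∎

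## Appendix D: Proof of Lemma 3

We compare $\boldsymbol x_t$ with the proportionally fair allocation for the budgets $\boldsymbol b_t$. Define

$$\Gamma_t(\boldsymbol x)=\max_{\boldsymbol u\in\mathcal X}\sum_nb_{t,n}\ln\frac{u_n}{x_n},\qquad\mathcal J_t=\sum_nb_{t,n}J_{t,n}.$$

Then $\Gamma_t(\boldsymbol x_t)\ge0$. Since $\boldsymbol b_1=(1+\epsilon)\boldsymbol x_0$ and $\ln a\le a$, we also have $\Gamma_1(\boldsymbol x_0)\le2A$. Sums without indices below are over the flows in slot $t$.

*1) A Missed Budget Forces Progress:* Let $\ell=\ln(x_t/x_{t-1})$. By (7),

$$\sigma=\frac{x_tU_t'(x_t)}{x_{t-1}U_t'(x_{t-1})}.$$

By Definition 1, $\sigma=e^{-a\ell}$ for some $a\in[0,\alpha-1]$. Thus $(1-\sigma)\ell\ge0$ and $J=a(1-\sigma)\ell\le\alpha(1-\sigma)\ell$. Also, $\ell\ge1-x_{t-1}/x_t$ and (2) give

$$\sum b\sigma\ell\ge\boldsymbol p_t\cdot(\boldsymbol x_t-\boldsymbol x_{t-1})\ge0.$$

Therefore

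$$\mathcal J_t\le\alpha\sum b\ell=\alpha\big[\Gamma_t(\boldsymbol x_{t-1})-\Gamma_t(\boldsymbol x_t)\big].\tag{17}$$

*2) The Remaining Gap:* For positive $\boldsymbol u\in\mathcal X$, use $\ln(\sigma u/x)\le\sigma u/x-1$ and then (2):

$$\sum b\ln\frac ux\le\boldsymbol p_t\cdot\boldsymbol u-\sum b(1+\ln\sigma)\le\sum b(\sigma-1-\ln\sigma).$$

Since $\sigma-1\le\sigma\ln\sigma$, it follows that

$$\Gamma_t(\boldsymbol x_t)\le\mathcal J_t.\tag{18}$$

*3) Budgets Move Slowly:* Write $b'=b(1+\zeta)$. We have $|B(q')-B(q)|\le\frac98|\ln(q'/q)|$ and $|\ln(m(q')/m(q))|\le|\ln(q'/q)|$. So

$$|\ln(b'/b)|\le3\eta+2.2\gamma|\delta|\le0.05.$$

It follows that

$$|\zeta|\le4\eta+3\gamma|\delta|<\frac1{2\alpha},\qquad\zeta^2\le25(\eta^2+\gamma^2\delta^2).\tag{19}$$

*4) The Effect of Moving the Budgets:* Let $\boldsymbol x^*$ maximize $\sum b\ln u$ over $\mathcal X$. Then $\sum b(u/x^*-1)\le0$ for all $\boldsymbol u\in\mathcal X$. For $a>0$ and $\omega>-1$, maximizing over $a$ shows that $(1+\omega)\ln a-(a-1)\le\omega^2$. Hence, for all positive $\boldsymbol u\in\mathcal X$ and all $\omega_n>-1$,

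$$\sum b(1+\omega)\ln\frac u{x^*}\le\sum b\omega^2.\tag{20}$$

Put $Z_t=\sum b\zeta^2$. Taking $\omega=\zeta$ in (20) gives $\Gamma_{t+1}(\boldsymbol x^*)\le Z_t$. Taking $\omega=-2\alpha\zeta$ and $\boldsymbol u=\boldsymbol x_t$, which (19) permits, gives

$$\sum b\zeta\ln\frac{x^*}{x_t}\le\frac{\Gamma_t(\boldsymbol x_t)}{2\alpha}+2\alpha Z_t.$$

Now $\Gamma_{t+1}(\boldsymbol x_t)=\Gamma_{t+1}(\boldsymbol x^*)+\Gamma_t(\boldsymbol x_t)+\sum b\zeta\ln(x^*/x_t)$. With (18), we obtain

$$\Gamma_{t+1}(\boldsymbol x_t)-\Gamma_t(\boldsymbol x_t)\le\frac{\mathcal J_t}{2\alpha}+3\alpha Z_t.\tag{21}$$

*5) Summation:* Summing (17) over $t$ and using (21) gives

$$\sum_t\mathcal J_t\le2\alpha A+\frac12\sum_t\mathcal J_t+3\alpha^2\sum_tZ_t.$$

Rearranging and applying (19) proves the lemma. ∎

## Appendix E: Proof of Theorem 3

Let $S_k$ denote a sum of $k$ independent uniform signs. Hölder's inequality and $\mathbb ES_k^4\le3k^2$ give $\mathbb E|S_k|\ge\sqrt{k/3}$.

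First take $N=2$ and $\mathcal X=\{\boldsymbol x\ge0:x_1+x_2\le2\}$. In each slot, let the loss be $-Gx_n$ for a uniformly random $n$. Every policy then has expected regret at least $AG\,\mathbb E|S_T|/2$. This proves (11) if $\alpha<8\ln T$ or if $T$ is below any fixed constant. From now on, $\alpha\ge8\ln T$ and $T$ exceeds a sufficiently large absolute constant.

*1) A Random Instance:* Set

$$N=T^9,\qquad\tau=T^{-2},\qquad L=\min\Big\{T,\Big\lfloor\frac\alpha{8\ln T}\Big\rfloor\Big\}.$$

Let $k$ be the largest odd integer not exceeding $T/L$, and let $s=\mathbb E|S_k|/k$. Then $k\ge T/(3L)$ and $(3k)^{-1/2}\le s\le1$.

Divide the first $kL$ slots into $k$ blocks of length $L$. Let slot $t$ have block $i(t)$ and position $j(t)\in\{0,\dots,L-1\}$, and put

$$\varphi_t=1-\frac{j(t)}{2L}\in\Big(\frac12,1\Big].$$

Draw the following variables independently:

- For each block $i$ and flow $n$, a uniform sign $a_{i,n}$.
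- For each slot $t\le kL$ and flow $n$, a mark $\mu_{t,n}$, equal to $T^2$ with probability $T^{-2}$ and to $0$ otherwise.

Write $\langle\boldsymbol x\rangle=N^{-1}\sum_nx_n$, and multiply vectors entrywise. Let $\mathcal X_0=\{\boldsymbol x\in[0,2]^N:\langle\boldsymbol x\rangle\le1\}$. Obtain $\mathcal X_t$ from $\mathcal X_{t-1}$ by adding *constraint $t$*:

$$\big\langle(2+\boldsymbol a_{i(t)})\boldsymbol x\big\rangle+\frac s2\varphi_t\langle\boldsymbol\mu_t\boldsymbol x\rangle\le2+s.\tag{22}$$

The region is the packing polytope $\mathcal X=\mathcal X_{kL}$. The loss is $f_t(\boldsymbol x)=-\frac{GN}3\langle(2+\boldsymbol a_{i(t)})\boldsymbol x\rangle$ for $t\le kL$, and zero afterwards.

*2) An Auxiliary Run:* Run the policy while answering slot $t$ with the fair allocation over $\mathcal X_t$. Given the policy's random seed, $\boldsymbol w_t$ depends only on $\boldsymbol a_1,\dots,\boldsymbol a_{i(t)}$ and $\boldsymbol\mu_1,\dots,\boldsymbol\mu_{t-1}$. The allocation $\boldsymbol x_t$ depends only on these and $\boldsymbol\mu_t$. Put $\boldsymbol x_0=\mathbf 1$, $i(0)=0$ and $M_t=\langle\boldsymbol x_t\rangle$.

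Define $v_n=2$ if $\sum_ia_{i,n}>0$ and all marks of flow $n$ are zero, and $v_n=0$ otherwise. With $\pi=(1-T^{-2})^{kL}\ge1-1/T$, symmetry gives $\mathbb Ev_n=\pi$ and $\mathbb E[a_{i,n}v_n]=\pi s$.

Let $\mathcal E$ be the event that all of the following hold.

- (a) For $0\le t<t'\le kL$, $\langle\boldsymbol\mu_{t'}\boldsymbol x_t\rangle\le M_t+\tau$. For $t\ge0$ and $i>i(t)$, $\langle\boldsymbol a_i\boldsymbol x_t\rangle\le\tau$.
- (b) For each $1\le t\le kL$, sort the flows by decreasing $w_{t,n}$, breaking ties by index. Every prefix $S$ satisfies $\langle2\boldsymbol\mu_t\mathbf 1_S\rangle\ge\langle2\cdot\mathbf 1_S\rangle-\tau$.
- (c) $|\langle\boldsymbol v\rangle-\pi|\le\tau$, and $|\langle\boldsymbol a_i\boldsymbol v\rangle-\pi s|\le\tau$ for all $i$.

Condition on $\boldsymbol x_t$ in (a) and on $\boldsymbol w_t$ in (b). Each inequality then concerns an average of $N$ independent variables of range at most $2T^2$. By Hoeffding's inequality, each fails with probability at most $2e^{-T/2}$. There are polynomially many inequalities, so $\Pr(\mathcal E^c)\le T^{-2}$. Steps 3–5 assume $\mathcal E$.

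*3) Marked Flows Keep Their Rates:* Write the constraints of $\mathcal X_t$ other than the box constraints as sums over flows. All their coefficients lie in $[1,T^2]$. Let $\lambda$ be the sum of their KKT multipliers. It is positive, since otherwise $\boldsymbol x_t=2\cdot\mathbf 1$, which is infeasible. Hence

$$x_{t,n}=\min\{2,(w_{t,n}/P_n)^{1/\alpha}\}\quad\text{for some }P_n\in[\lambda,T^2\lambda].$$

Let $\bar x_n=\min\{2,(w_{t,n}/\lambda)^{1/\alpha}\}$. Then $T^{-2/\alpha}\bar{\boldsymbol x}\le\boldsymbol x_t\le\bar{\boldsymbol x}$. Whatever the value of $\lambda$, the vector $\bar{\boldsymbol x}$ is a convex combination of the vectors $2\cdot\mathbf 1_S$ in (b), including the empty prefix. So $\langle\boldsymbol\mu_t\bar{\boldsymbol x}\rangle\ge\langle\bar{\boldsymbol x}\rangle-\tau$. Since $T^{-2/\alpha}\ge1-1/(4L)$, we obtain

$$\langle\boldsymbol\mu_t\boldsymbol x_t\rangle\ge\Big(1-\frac1{4L}\Big)M_t-\tau.\tag{23}$$

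*4) The Auxiliary Run Is the True Run:* We check that $\boldsymbol x_t$ satisfies every constraint $t'>t$.

If $t'$ is in a later block, then by (a) the left side of constraint $t'$ is at most $2+\tau+\frac s2(1+\tau)\le2+s$. With $t=0$, this also shows $\mathbf 1\in\mathcal X$.

If $t'$ is in the same block and $M_t\le1/2$, the left side is at most $\frac32+\frac s2(\frac12+\tau)\le2+s$.

If $t'$ is in the same block and $M_t>1/2$, then (a), (23) and $\varphi_{t'}\le\varphi_t-1/(2L)$ give

$$\varphi_t\langle\boldsymbol\mu_t\boldsymbol x_t\rangle-\varphi_{t'}\langle\boldsymbol\mu_{t'}\boldsymbol x_t\rangle\ge\frac{M_t}{4L}-2\tau\ge0.$$

So at $\boldsymbol x_t$, constraint $t'$ follows from constraint $t$.

Thus $\boldsymbol x_t\in\mathcal X\subseteq\mathcal X_t$, and $\boldsymbol x_t$ is also the fair allocation over $\mathcal X$. By induction on $t$, the two runs coincide.

*5) The Regret:* Let $\boldsymbol u=(1-2\tau)\boldsymbol v$. It vanishes on all marked flows. By (c), $\langle\boldsymbol u\rangle\le1$ and

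$$2+s-4/T\le\langle(2+\boldsymbol a_i)\boldsymbol u\rangle\le2+s\quad\text{for all }i.$$

In particular, $\boldsymbol u\in\mathcal X$. In contrast,

$$\langle(2+\boldsymbol a_{i(t)})\boldsymbol x_t\rangle\le2+s-s/12.$$

Indeed, if $M_t\le1/2$, the left side is at most $3/2$. Otherwise (23) gives $\langle\boldsymbol\mu_t\boldsymbol x_t\rangle\ge1/3$, and the bound follows from (22). Since $s\ge(3T)^{-1/2}$ and $T$ is large,

$$Reg_T\ge\frac{AG}3\,kL\Big(\frac s{12}-\frac4T\Big)\ge\frac{AG\,kLs}{72}\ge\frac{AG\sqrt{TL}}{216}.$$

*6) Fixing the Instance:* By averaging, some choice of signs and marks makes $\mathcal E$ fail with probability at most $T^{-2}$ over the policy's seed. For this choice $\mathbf 1\in\mathcal X$, because $\mathcal E$ holds for some seed. The regret is always at least $-AGT$, so its expectation is $\Omega(AG\sqrt{TL})$. Since $L\ge\min\{T,\alpha/(16\ln T)\}$, this proves (11). ∎
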